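# Regularized P₀ Complementarity Problems Require Superpolynomially Many Function Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving the Tikhonov regularization NCP($F+\varepsilon I$) of a nonlinear complementarity problem in $n$ variables. The map $F$ is a smooth $P_0$-function, accessed through evaluations, with $\|F(0)\|$, $\|F'\|$ and $\|F''\|$ at most one. If $F$ is monotone, or if $\varepsilon>1$, the number of evaluations needed does not depend on $n$. We prove that for each fixed $\varepsilon\in(0,1)$ every algorithm needs $\exp(\Omega(\sqrt{n/\ln n}))$ evaluations in the worst case, even if it is randomized and receives derivatives of all orders. The bound holds for computing the regularized solution with relative error $1/2$, even when the norm of that solution is bounded independently of $n$. Without such a norm bound it also holds for reducing the residual to a fixed constant. An upper bound $O(n^2\varepsilon^{-2n})$ then shows that quasi-polynomially many evaluations suffice for relative error $1/2$ exactly when $\varepsilon\ge 1-(\ln n)^{O(1)}/n$. For linear problems and any fixed rational $\varepsilon\in(0,1)$, solving the regularized problem is polynomial-time equivalent to solving the general $P$-matrix linear complementarity problem.

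**Key Words.** Nonlinear complementarity problem, $P_0$-function, Regularization, Evaluation complexity, Lower bound, Newton method.

**AMS Classification.** 90C33, 90C60, 65H10, 68Q17.

## 1. Introduction

Given a smooth map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP($F$) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

Regularization methods replace it by the problems NCP($F_\varepsilon$), where

$$F_\varepsilon(x):=F(x)+\varepsilon x,\qquad \varepsilon>0. \tag{1.2}$$

When $F$ is monotone, this has two benefits. The new problem has a unique solution $x(\varepsilon)$, and the cost of computing it is controlled by $\varepsilon$, however singular (1.1) may be.

Facchinei and Kanzow [5] extended the first benefit to $P_0$-functions. Building on their work, Sun [18] designed a Newton method that treats $\varepsilon$ as a variable. For every continuously differentiable $P_0$-function, it drives to zero the merit function

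$$f(\varepsilon,x):=\varepsilon^2+\sum_{i=1}^n\psi\big(x_i,F_{\varepsilon,i}(x)\big)^2,\qquad \psi(a,b):=\sqrt{a^2+b^2}-a-b .$$

It also converges quadratically to an $R$-regular solution when $F'$ is locally Lipschitz. Related methods followed; see, e.g., [15]. These results do not say whether the second benefit extends as well. *Does regularization make a $P_0$ problem easy to solve?*

We show that in the worst case it does not. Normalize $F$ by

$$\|F(0)\|\le1,\qquad \|F'(x)\|\le1,\qquad \|F''(x)\|\le1\quad\text{for all }x. \tag{1.3}$$

For $\varepsilon>1$ the map $F_\varepsilon$ is strongly monotone whether or not $F$ is a $P_0$-function. For $0<\varepsilon<1$ put $\kappa:=n\ln(1/\varepsilon)$. Let $T$ be the worst-case number of evaluations that the best algorithm needs to compute $x(\varepsilon)$ with relative error $1/2$. We prove that, with absolute constants $c,C>0$ and for all sufficiently large $n$ and $\kappa$,

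$$\exp\Big(c\min\big\{n,\sqrt{\kappa/\ln\kappa}\big\}\Big)\ \le\ T\ \le\ Cn^2e^{2\kappa}. \tag{1.4}$$

Thus even $\varepsilon=0.99$ leaves a problem of superpolynomial complexity. For sufficiently small $\varepsilon$, and for $\varepsilon=0$, the lower bound is exponential in $n$.

The lower bound covers randomized algorithms that receive derivatives of all orders and have unlimited computing power. The hard functions have $P$-matrix Jacobians and a unique, $R$-regular solution, so they satisfy the hypotheses for global and quadratic convergence in [18]. For fixed $\varepsilon$, the norm of $x(\varepsilon)$ can be kept bounded independently of $n$. If this norm is unrestricted, the same lower bound holds for a residual test. In particular, no method that keeps $\varepsilon\ge0$ can always reduce $f$ from at most $5$ to $10^{-5}$ with polynomially many evaluations.

The closest earlier results lie on either side of the $P_0$ class. On bounded sets, cutting-plane methods find approximate solutions of monotone problems in polynomial time [14], and this has been extended to Lipschitz problems satisfying the Minty condition [1]. For general fixed point problems, Hirsch, Papadimitriou and Vavasis [9] proved exponential lower bounds. Their construction does not provide the $P$-property, which forces every principal subsystem to be injective [8]. For unique sink orientations, a combinatorial abstraction of $P$-matrix problems, Schurr and Szabó [17] obtained an almost quadratic lower bound. For linear problems, the running time of interior point methods depends on a condition measure of the matrix [11]; see [4], [12] for recent work. We know of no published superpolynomial lower bound for $P_0$ problems with a fixed regularization parameter.

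The proof has three steps.

1. We build $k$ equations in which the $j$th is concealed until the preceding ones are nearly satisfied. Concealing information in thin regions is an idea from [9], and nested systems of a similar kind occur in the one-permutation contractions of [6].
2. A linear change of variables, formed from a Vandermonde matrix and a graded scaling, turns this system into a $P$-function. Graded scalings have been used to exploit leading principal minors since Fisher and Fuller [7].
3. A cyclic lifting preserves the $P_0$-property and converts regularization with parameter $\varepsilon^m$ into regularization with parameter $\varepsilon$.

Section 2 contains the definitions and the lemmas for the last two steps. The hard functions are constructed in Section 3, and the lower bound is proved in Section 4. Section 5 gives the upper bound, Section 6 treats linear problems, and Section 7 states what remains open.

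We write $\|\cdot\|$ for the Euclidean norm and for the norms it induces on linear and bilinear maps. Minima and maxima of vectors are taken componentwise. The vector of ones is $\mathbf 1$, and $w_{>j}:=(w_{j+1},\dots,w_k)$ for $w\in\mathbb R^k$. In expressions such as $k^{O(1)}$ and $k^{O(k)}$ we assume $k\ge2$, and the implied constants are absolute.

## 2. Some Preliminaries

**Definition 2.1.** A square matrix is a *$P_0$-matrix* (*$P$-matrix*) if its principal minors are all nonnegative (positive). A map $F:\mathbb R^n\to\mathbb R^n$ is a *$P_0$-function* (*$P$-function*) if, whenever $x\ne y$, the product $(x_i-y_i)(F_i(x)-F_i(y))$ is nonnegative (positive) for some $i$ with $x_i\neq y_i$.

We use four known facts.

- A matrix $A$ is a $P_0$-matrix if and only if $A+D$ is nonsingular for every diagonal $D$ with positive diagonal. In that case each such $A+D$ is a $P$-matrix. This follows by expanding $\det(A+D)$ in principal minors; see [2].
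- A $C^1$ map on $\mathbb R^n$ is a $P_0$-function if and only if all its Jacobians are $P_0$-matrices [13]. If they are $P$-matrices, it is a $P$-function [8], [13], and (1.1) has at most one solution.
- If $F$ is a $C^1$ $P_0$-function and $\varepsilon>0$, then NCP($F_\varepsilon$) has exactly one solution [5].
- If $M$ is a $P$-matrix, the problem LCP($M,q$), that is, (1.1) with $F(x)=Mx+q$, has a unique solution. This solution is continuous and piecewise linear in $q$ [2].

**Definition 2.2.** The class $\mathcal P_n$ consists of the $C^\infty$ maps $F:\mathbb R^n\to\mathbb R^n$ such that (1.3) holds, every $F'(x)$ is a $P$-matrix, and NCP($F$) is solvable.

For $F\in\mathcal P_n$ the solution $x(\varepsilon)$ is uniquely defined for all $\varepsilon\ge0$. Moreover $x(0)$ is $R$-regular in the sense of [18], because principal submatrices and Schur complements of $P$-matrices are $P$-matrices.

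**Definition 2.3.** An *evaluation* of a map at a point returns its value and its derivatives of all orders there. An *algorithm* learns about the map only through evaluations. It may choose the evaluation points anywhere, adaptively and at random, and all other computation is free.

The first lemma produces $P$-matrices from triangular factors. For $k\ge2$ let

$$a_i:=\frac{i}{8k^3},\qquad V:=\big(a_i^{\,j-1}\big)_{i,j=1}^k,\qquad \pi_i:=\prod_{l\ne i}(a_i-a_l)^{-1}.$$

**Lemma 2.1.**

(i) *Let $L_1,L_2$ be lower triangular with $\|L_\nu-I\|\le\frac14$ for $\nu=1,2$. Let $D=\operatorname{diag}(d_1,\dots,d_k)$ with $d_1\ge\dots\ge d_k>0$. Then $VL_1DL_2^TV^T$ is a $P$-matrix.*

(ii) *If $V^Tz=y$, then $|z_i-\pi_iy_k|\le|\pi_i|\sum_{j<k}|y_j|$ for all $i$. In particular, $\|V^{-1}\|\le k^{O(k)}$.*

*Proof.* For $S\subseteq\{1,\dots,k\}$ put $p_S(t):=\prod_{i\in S}(t-a_i)$. Since $\sum_i a_i\le 1/(8k)$, the absolute values of the nonleading coefficients of $p_S$ sum to at most

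$$\prod_i(1+a_i)-1\le e^{1/(8k)}-1\le\frac1{4k}. \tag{2.1}$$

(i) A matrix at distance less than one from $I$ has positive determinant. Hence the full determinant is positive.

Let $s:=|S|$ satisfy $1\le s<k$. The rows of $V$ indexed by $S$ form a matrix $V_1[\,I\ \ C\,]$, where $V_1$ is a nonsingular $s\times s$ Vandermonde matrix. The columns of $C$ are the coefficient vectors of the remainders of $t^s,\dots,t^{k-1}$ modulo $p_S$. By (2.1) the first column has $\ell_1$ norm at most $1/(4k)$. Also by (2.1), multiplying a remainder by $t$ and reducing it again does not increase this norm. Therefore $\|C\|\le\sqrt k/(4k)\le\frac14$.

Partition $L=L_\nu$ and $D=\operatorname{diag}(D_1,D_2)$ after the first $s$ indices. Then

$$[\,I\ \ C\,]L=[\,L_{11}+CL_{21}\ \ \ CL_{22}\,]=K_\nu[\,I\ \ C_\nu\,],$$

where $K_\nu:=L_{11}+CL_{21}$ and $C_\nu:=K_\nu^{-1}CL_{22}$ satisfy

$$\|K_\nu-I\|\le\tfrac5{16},\qquad \|C_\nu\|\le\tfrac{16}{11}\cdot\tfrac14\cdot\tfrac54<1 .$$

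The principal submatrix indexed by $S$ equals

$$V_1K_1\,(D_1+C_1D_2C_2^T)\,K_2^TV_1^T .$$

We have $\|C_1D_2C_2^T\|<d_{s+1}\le d_s$. So the middle factor has a positive definite symmetric part, and hence a positive determinant. As $\det K_\nu>0$, the principal minor is positive.

(ii) Write the Lagrange polynomial $\pi_i\prod_{l\ne i}(t-a_l)$ as $\sum_jc_jt^{j-1}$. Then $z_i=\sum_jc_jy_j$. Here $c_k=\pi_i$, and $|c_j|\le|\pi_i|$ by (2.1). Finally, $|\pi_i|\le(8k^3)^{k-1}$. $\square$

For $\Psi:\mathbb R^p\to\mathbb R^p$ and $m\ge1$, define the *$m$-fold lifting* $\Phi:\mathbb R^{pm}\to\mathbb R^{pm}$ by

$$\Phi(y^1,\dots,y^m):=\big(\Psi(y^m),\,-y^1,\,\dots,\,-y^{m-1}\big). \tag{2.2}$$

**Lemma 2.2.** *Let $\Psi$ be a $C^2$ $P_0$-function and let $0<\mu<1$.*

(i) *$\Phi$ is a $P_0$-function. It satisfies each bound in (1.3) that $\Psi$ satisfies.*

(ii) *If $y$ solves* NCP($\Psi_{\mu^m}$)*, then the solution of* NCP($\Phi_\mu$) *is given by $y^j=\mu^{m-j}y$.*

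(iii) *If $x=(y^1,\dots,y^m)$ and $\|\min\{x,\Phi_\mu(x)\}\|_\infty\le\rho$, then $\|\mu^my^m-\mu y^1\|_\infty\le2\rho/(1-\mu)$.*

*Proof.* (i) Let $D=\operatorname{diag}(D_1,\dots,D_m)$ be diagonal and positive, and let $(v^1,\dots,v^m)$ be a null vector of $\Phi'+D$. Then $v^{j-1}=D_jv^j$ for $j\ge2$, and consequently $(\Psi'+D_1\cdots D_m)v^m=0$. Hence $v^m=0$ and all $v^j$ vanish. The bounds hold because different blocks of $\Phi$ depend on different blocks of variables.

(ii) At the stated point the first block of $\Phi_\mu$ is $\Psi(y)+\mu^my$, and the other blocks are zero.

(iii) All components of $x$ and of $\Phi_\mu(x)$ are at least $-\rho$. Let $j\ge2$. If $\mu y_i^j-y_i^{j-1}>\rho$, then $y_i^j\le\rho$, and so $\mu y_i^j-y_i^{j-1}\le2\rho$. Thus $\|\mu y^j-y^{j-1}\|_\infty\le2\rho$. Multiply the vectors $\mu y^j-y^{j-1}$ by $\mu^{j-1}$ and sum over $j$. $\square$

The last lemma lets us write equations as complementarity problems.

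**Lemma 2.3.**

(i) *If $h$ is a $C^1$ $P_0$-function, then so is $(u,v)\mapsto(h(u-v),-h(u-v))$.*

(ii) *Let $0<\mu\le1$. If real numbers $g,u,v$ satisfy $|\min\{u,g+\mu u\}|\le\rho$ and $|\min\{v,-g+\mu v\}|\le\rho$, then $|g+\mu(u-v)|\le2\rho$.*

*Proof.* (i) A principal submatrix of the Jacobian that involves both $u_i$ and $v_i$ has two opposite rows. Any other principal submatrix arises from one of $h'$ by permuting rows and columns simultaneously and changing the signs of corresponding rows and columns.

(ii) We have $u\ge-\rho$ and $g+\mu u\ge-\rho$. Either $v\le\rho$ or $g-\mu v\ge-\rho$. In both cases $g+\mu(u-v)\ge-2\rho$. The upper bound follows by symmetry. $\square$

## 3. A Family of Hard P-Functions

Fix $k\ge2$ and a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,\frac13]$ and $\chi=0$ on $[\frac23,\infty)$.

We first need smooth random functions whose values at distant points are independent. For $1\le d<k$, let $\mathcal Q_d$ be the family of open cubes

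$$v+\tfrac sk\mathbf 1+(0,1)^d,\qquad v\in\mathbb Z^d,\quad s=0,\dots,k-1 .$$

To a cube $Q=\prod_i(c_i,c_i+1)$ attach the function

$$\phi_Q(y):=\prod_{i=1}^d\chi\big(1-2k(y_i-c_i)\big)\,\chi\big(1-2k(c_i+1-y_i)\big),$$

which has compact support in $Q$. Each point lies in at most $k$ cubes. Moreover,

$$\text{for every }y\in\mathbb R^d\text{ there is }Q\in\mathcal Q_d\text{ with }\phi_Q(y)=1. \tag{3.1}$$

Indeed, each $y_i$ is at distance less than $1/(2k)$ from $\mathbb Z+s/k$ for at most one $s$, and $d<k$.

Let $\xi$ and $\xi_{j,Q}$, for $1\le j<k$ and $Q\in\mathcal Q_{k-j}$, be independent uniform random signs. Put

$$g_j:=\sum_{Q\in\mathcal Q_{k-j}}\xi_{j,Q}\,\phi_Q .$$

For every choice of signs we have $|g_j|\le k$, and the partial derivatives of $g_j$ of orders one and two are bounded by $k^{O(1)}$. Let $\Lambda=k^{O(1)}$ be a common Lipschitz constant of all these functions for the $\ell_\infty$ norm, and set

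$$b:=10(1+\Lambda)k^2 .$$

For $w\in\mathbb R^k$ define

$$\theta_j(w):=b^jg_j(b^{-j}w_{>j})\quad(j<k),\qquad \theta_k(w):=b^k\xi .$$

Each $\theta_j$ depends only on $w_{>j}$, is $\Lambda$-Lipschitz, and satisfies $|\theta_j|\le kb^j$. Now define $\beta:\mathbb R^k\to\mathbb R^k$ recursively, for $j=1,\dots,k$, by

$$\beta_j(w):=w_j-\gamma_j(w)\theta_j(w),\qquad \gamma_j(w):=\prod_{i<j}\chi\big(4kb^{-2i}\beta_i(w)^2-k+j\big), \tag{3.2}$$

with $\gamma_1:=1$.

The factor $\gamma_j$ conceals $\theta_j$ unless the first $j-1$ equations are nearly satisfied. Once $\theta_j$ has been seen, the point must usually be moved to satisfy the $j$th equation. That move is large on the scales of $\theta_1,\dots,\theta_{j-1}$, so the earlier equations have to be solved again. The next two results make this precise.

For $0\le j<k$, say that $w$ *passes level $j$* if

$$|w_i-\theta_i(w)|<b^i/2\quad\text{for all }i\le j .$$

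Every point passes level $0$.

**Lemma 3.1.** *Let $\ell-1$ be the highest level that $w$ passes. Then, near $w$, the map $\beta$ is determined by $\theta_1,\dots,\theta_\ell$.*

*Proof.* By (3.2), the components $\beta_1,\dots,\beta_\ell$ are so determined. Suppose $\ell<k$, and put $s_i:=4kb^{-2i}\beta_i(w)^2-k$.

Assume that $s_i+\ell<0$ for all $i\le\ell$. Then $\gamma_1(w)=\dots=\gamma_\ell(w)=1$. Since $s_i<0$, we get $|w_i-\theta_i(w)|=|\beta_i(w)|<b^i/2$ for all $i\le\ell$. So $w$ passes level $\ell$, a contradiction.

Hence $s_i+\ell\ge0$ for some $i\le\ell$. For every $j>\ell$ the $i$th factor of $\gamma_j$ then vanishes near $w$, and $\beta_j$ is the $j$th coordinate function there. $\square$

**Proposition 3.1.** *An algorithm that makes at most $T$ evaluations of $\beta$ guesses $\xi$ correctly with probability at most $\frac12+\frac12(\frac34)^{k-1}T$.*

*Proof.* By conditioning on its random choices we may take the algorithm to be deterministic. We may also assume that it repeats no point.

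We answer an evaluation at $w$ by the following procedure. For $j=1,2,\dots,k-1$ in turn, disclose the signs $\xi_{j,Q}$ of all cubes containing $b^{-j}w_{>j}$, and stop if $w$ fails level $j$. If $w$ passes level $k-1$, disclose $\xi$. By Lemma 3.1, the disclosed signs determine the result of the evaluation. The choice of the next sign to disclose depends only on signs already disclosed. Hence, at every stage, the undisclosed signs are conditionally independent and uniform.

For $0\le j<k$, let $\mathcal A_j$ be the set of evaluation points that pass level $j$, and put

$$d_j(w,w'):=b^{-j}\|w_{>j}-w'_{>j}\|_\infty .$$

Note that $d_{j-1}\ge b\,d_j$ and $b>5$. Let $N_j$ be the largest size of a subset of $\mathcal A_j$ whose pairwise $d_j$-distances exceed $5$. Clearly $N_0\le T$. We claim that

$$\mathbb E N_j\le\tfrac34\,\mathbb E N_{j-1},\qquad 1\le j<k. \tag{3.3}$$

Fix $j$. Call $w\in\mathcal A_{j-1}$ *fresh* if $d_j(w,w')\ge1$ for every $w'\in\mathcal A_{j-1}$ evaluated before $w$. Call it *lucky* if it is fresh and $|w_j-\theta_j(w)|<b^j$. Let $Y$ be the number of lucky points.

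Whether $w$ is fresh is decided before its level-$j$ signs are disclosed. If it is fresh, none of these signs has been disclosed earlier, since the cubes are open and have side one. By (3.1), reversing a suitable one of them changes $\theta_j(w)$ by $2b^j$. A fresh point is therefore lucky with conditional probability at most $\frac12$. Fresh points have pairwise $d_{j-1}$-distances at least $b$, so there are at most $N_{j-1}$ of them. Summing over the evaluations gives

$$\mathbb E Y\le\tfrac12\,\mathbb E N_{j-1}. \tag{3.4}$$

Next choose $N_j$ points of $\mathcal A_j$ with pairwise $d_j$-distances exceeding $5$. For each chosen $w$ let

$$B(w):=\{w'\in\mathcal A_{j-1}:d_j(w,w')\le2\}.$$

This set contains $w$. Points from different sets $B(w)$ have $d_j$-distance greater than $1$, and hence $d_{j-1}$-distance greater than $5$. There are two cases.

(a) *Some $w'\in B(w)$ has $d_{j-1}(w,w')>5$.* Then $B(w)$ supplies two points, $w$ and $w'$, to the count $N_{j-1}$.

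(b) *All $w'\in B(w)$ have $d_{j-1}(w,w')\le5$.* Then $B(w)$ supplies one point. Let $w'$ be the earliest point of $B(w)$. We have $d_j(w,w')\le5/b<1$, while all earlier points of $\mathcal A_{j-1}$ have $d_j$-distance greater than $2$ from $w$. So $w'$ is fresh. Since $w$ passes level $j$,

$$|w'_j-\theta_j(w')|<\tfrac12b^j+5(1+\Lambda)b^{j-1}\le b^j .$$

Thus $w'$ is lucky.

The sets $B(w)$ are disjoint, so case (b) occurs at most $Y$ times. Therefore $N_{j-1}\ge2N_j-Y$. Together with (3.4), this proves (3.3).

The sign $\xi$ is disclosed only if $N_{k-1}\ge1$. By (3.3), this event has probability at most $(\frac34)^{k-1}T$. If $\xi$ is not disclosed, the guess is correct with conditional probability $\frac12$. $\square$

We now change variables. For a number $\eta\in(0,1)$ put

$$\Delta:=\operatorname{diag}(\eta,\eta^2,\dots,\eta^k),\qquad H(z):=V\Delta\,\beta(\Delta V^Tz). \tag{3.5}$$

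The matrices $V$ and $\Delta$ do not depend on the signs. Hence Proposition 3.1 also holds for evaluations of $H$.

**Proposition 3.2.** *There are numbers $\eta$ and $1\le Z\le k^{O(k)}$, depending only on $k$, such that the following hold for every choice of signs.*

(i) *$H'(z)$ is a $P$-matrix for every $z$.*

(ii) *$\|H(0)\|$, $\|H'(z)\|$ and $\|H''(z)\|$ are at most $Z$ for every $z$.*

(iii) *If $0\le\lambda\le1/Z$ and $\|H(z)+\lambda z\|_\infty\le1/Z$, then $\|z\|\le Z$ and $\operatorname{sign}z_i=(-1)^{k-i}\xi$ for all $i$.*

*Proof.* (i) Regard $\gamma_j$ as a function of $\beta_1,\dots,\beta_{j-1}$. Differentiating (3.2) gives

$$(I+E)\,\beta'=I-W. \tag{3.6}$$

Here $E$ is strictly lower triangular, $W$ is strictly upper triangular, and

$$E_{ji}=\theta_j\frac{\partial\gamma_j}{\partial\beta_i}\quad(i<j),\qquad W_{ji}=\gamma_j\frac{\partial\theta_j}{\partial w_i}\quad(i>j).$$

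The derivative $\partial\gamma_j/\partial\beta_i$ vanishes unless $|\beta_i|\le b^i/2$. Thus

$$|E_{ji}|\le4k^2\,\sup|\chi'|\;b^{j-i},\qquad |W_{ji}|\le\Lambda .$$

Put $\tilde E:=\Delta E\Delta^{-1}$ and $\tilde W:=\Delta^{-1}W\Delta$. In both matrices the $(j,i)$ entry has been multiplied by $\eta^{|j-i|}$. We can therefore choose $\eta\le1/b$, with $1/\eta\le k^{O(1)}$, so that all their entries have absolute value at most $1/(5k)$. Then $\|\tilde E\|,\|\tilde W\|\le\frac15$ and $\|(I+\tilde E)^{-1}-I\|\le\frac14$. By (3.5) and (3.6),

$$H'=V\,(I+\tilde E)^{-1}\,\Delta^2\,(I-\tilde W)\,V^T .$$

Lemma 2.1(i) now applies.

(ii) We have $|\beta_j(w)-w_j|\le kb^j$, which bounds $H(0)$. Also $\|(I+E)^{-1}\|\le2\eta^{-k}$, so (3.6) gives $\|\beta'\|\le k^{O(k)}$. The entries of $E$ and $W$, as functions of $(w,\beta)$, have first partial derivatives bounded by $k^{O(k)}$. Differentiating (3.6) once more yields $\|\beta''\|\le k^{O(k)}$. The bounds for $H$ follow from (3.5).

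(iii) Put $w:=\Delta V^Tz$. By Lemma 2.1(ii) and the bound $|\beta_j(w)-w_j|\le kb^j$, there is a number $Z_0$ with $1\le Z_0\le k^{O(k)}$ such that, for all $z$,

$$\|\beta(w)\|\le Z_0\|H(z)\|,\qquad \|z\|\le Z_0(1+\|H(z)\|).$$

Enlarge $Z$ so that $Z\ge2Z_0(k+Z_0)$. The hypothesis gives

$$\|H(z)\|\le \frac kZ+\frac{Z_0}Z\big(1+\|H(z)\|\big),$$

whence $\|H(z)\|\le1/Z_0$. It follows that $\|z\|\le2Z_0\le Z$ and $\|\beta(w)\|\le1$.

Since $4kb^{-2}\le\frac13$, we obtain $\gamma_k(w)=1$ and $|w_k-b^k\xi|\le1$. For $j<k$ we have $|w_j|\le2kb^{k-1}$. The vector $y:=V^Tz=\Delta^{-1}w$ therefore satisfies

$$\xi y_k\ \ge\ \tfrac12b^k\eta^{-k}\ >\ 2k^2b^{k-1}\eta^{-k}\ \ge\ \sum_{j<k}|y_j| .$$

By Lemma 2.1(ii), $z_i$ has the sign of $\pi_i\xi$, which is $(-1)^{k-i}\xi$. $\square$

## 4. Lower Bounds for Regularized Problems

Let $0<\bar\varepsilon<1$. In the following two tasks the algorithm may choose any regularization parameter up to $\bar\varepsilon$. A lower bound for them therefore applies to each prescribed $\varepsilon\in[0,\bar\varepsilon]$ as well.

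**Task A.** Given $F\in\mathcal P_n$ with $\|x(\varepsilon)\|\le(1-\bar\varepsilon)^{-1/2}$ for all $\varepsilon\in[0,\bar\varepsilon]$, find $\varepsilon\in[0,\bar\varepsilon]$ and $x$ such that

$$\|x-x(\varepsilon)\|\le\tfrac12\|x(\varepsilon)\|.$$

**Task B.** Given $F\in\mathcal P_n$, find $\varepsilon\in[0,\bar\varepsilon]$ and $x$ such that

$$\|\min\{x,F_\varepsilon(x)\}\|_\infty\le(1-\bar\varepsilon)/24 .$$

**Theorem 4.1.** *There are absolute constants $c,K>0$ with the following property. Let $\kappa:=n\ln(1/\bar\varepsilon)$, and suppose $n\ge K$ and $\kappa\ge K$. Consider either task. If an algorithm makes at most $T$ evaluations and succeeds with probability at least $\frac23$ for every admissible $F$, then*

$$T\ge\exp\Big(c\min\big\{n,\sqrt{\kappa/\ln\kappa}\big\}\Big).$$

*Proof.* We convert the algorithm into one that guesses $\xi$.

*Choice of parameters.* Put $\bar\mu:=\sqrt{\bar\varepsilon}$ and

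$$k:=\Big\lfloor c_0\min\big\{n,\sqrt{\kappa/\ln\kappa}\big\}\Big\rfloor,\qquad m:=\Big\lfloor\frac n{2k+1}\Big\rfloor,\qquad R:=C_1Z^2 .$$

Here $Z$ comes from Proposition 3.2, $C_1\ge3$ is a sufficiently large absolute constant, and $c_0\le\frac13$. We have $\ln R=O(k\ln k)$, whereas $m\ln(1/\bar\mu)\ge\kappa/(12k)$. Choosing $c_0$ small and then $K$ large, we obtain $k\ge2$, $m\ge1$ and

$$\bar\mu^{\,m}\le R^{-3}. \tag{4.1}$$

For each task we specify below a smooth $P_0$-function $\Psi$ in at most $2k+1$ variables that satisfies (1.3). Let $\Phi$ be its $m$-fold lifting, extended to $\mathbb R^n$ by zero components. Set

$$\delta:=\tfrac12(\bar\mu-\bar\varepsilon)\in(0,\tfrac18],\qquad F:=(1-\delta)\Phi+\delta I .$$

For $0\le\varepsilon\le\bar\varepsilon$ we have

$$F_\varepsilon=(1-\delta)\Phi_\mu,\qquad \mu:=\frac{\varepsilon+\delta}{1-\delta}\in(0,\bar\mu]. \tag{4.2}$$

Thus NCP($F_\varepsilon$) has the same unique solution as NCP($\Phi_\mu$), also when $\varepsilon=0$. With Lemma 2.2(i), this shows that $F\in\mathcal P_n$.

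*Task A.* Let

$$h(z):=R^{-3}H(Rz),\qquad \Psi(u,v):=\big(h(u-v),-h(u-v)\big).$$

By Proposition 3.2 and Lemma 2.3(i), $\Psi$ is a $P_0$-function satisfying (1.3).

Let $(u,v)$ solve NCP($\Psi_{\mu^m}$), and put $z:=u-v$. Then $\mu^mu=\max\{0,-h(z)\}$ and $\mu^mv=\max\{0,h(z)\}$. So $u$ and $v$ are the positive and negative parts of $z$, and

$$H(Rz)+\mu^mR^2\,(Rz)=0 .$$

By (4.1), $\mu^mR^2\le1/Z$. Proposition 3.2(iii) gives $\|z\|\le1$ and $\operatorname{sign}z_i=(-1)^{k-i}\xi$.

Lemma 2.2(ii) now has two consequences. First,

$$\|x(\varepsilon)\|^2\le\sum_{j\ge0}\mu^{2j}\le\frac1{1-\bar\varepsilon},$$

so $F$ is admissible. Second, the support of $x(\varepsilon)$ is $I_\xi$, where $I_{+1}$ and $I_{-1}$ are fixed, disjoint, nonempty index sets. If $x$ is a successful output, then

$$\|x_{I_\xi}\|-\|x_{I_{-\xi}}\|\ge\|x(\varepsilon)\|-\sqrt2\,\|x-x(\varepsilon)\|>0 .$$

Comparing these two norms reveals $\xi$.

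*Task B.* With an additional scalar variable $t$, let

$$h(z,t):=Z\big[H(z/R)-\chi(t/R)H(0)\big],\qquad \Psi(u,v,t):=\big(h(u-v,t),-h(u-v,t),-1\big).$$

The last row of $\Psi'$ is zero, so $\Psi$ is a $P_0$-function by Lemma 2.3(i). We have $\|\Psi(0)\|=1$. The first two derivatives of $\Psi$ have norm $O(Z^2/R)$, which is at most one if $C_1$ is large.

Let $(\varepsilon,x)$ be a successful output, and denote the blocks of $x$ by $y^j=(u^j,v^j,t^j)$. By (4.2),

$$\|\min\{x,\Phi_\mu(x)\}\|_\infty\le\frac{1-\bar\varepsilon}{12}\le\frac{1-\mu}6=:\rho .$$

Lemma 2.2(iii) gives

$$\|\mu^my^m-\mu y^1\|_\infty\le\tfrac13. \tag{4.3}$$

The last component of the first block of $\Phi_\mu(x)$ is $\mu t^1-1$, and it is at least $-\frac16$. Hence $\mu^mt^m\ge\frac12$, and $t^m\ge R$ by (4.1). With $z:=u^m-v^m$ we therefore have $h(z,t^m)=ZH(z/R)$.

Apply Lemma 2.3(ii) to the other components of the first block, and then use (4.3). This yields

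$$\|ZH(z/R)+\mu^mz\|_\infty\le2\rho+\tfrac23\le1 .$$

Proposition 3.2(iii) applies to $z/R$ with $\lambda=\mu^mR/Z$. So $\xi=\operatorname{sign}z_k$.

*Conclusion.* In both tasks an evaluation of $F$ can be computed from one evaluation of $H$, once $H(0)$ is known. We thus guess $\xi$ with probability at least $\frac23$ using at most $T+1$ evaluations of $H$. By Proposition 3.1,

$$T+1\ge\tfrac13\big(\tfrac43\big)^{k-1}.$$

The assertion follows from the choice of $k$, after increasing $K$ if necessary. $\square$

**Corollary 4.1.** *Every $F\in\mathcal P_n$ has $f(1,0)\le5$. Suppose that an algorithm finds, for every $F\in\mathcal P_n$ and with probability at least $\frac23$, a pair with $\varepsilon\ge0$ and $f(\varepsilon,x)\le10^{-5}$. Then it makes $\exp(\Omega(\sqrt{n/\ln n}))$ evaluations in the worst case.*

*Proof.* The first claim follows from $|\psi(0,b)|\le2|b|$. By [19], $|\min\{a,b\}|\le(2+\sqrt2)|\psi(a,b)|$. Hence a pair as in the statement solves Task B with $\bar\varepsilon=\frac12$. $\square$

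**Remark.** Suppose that $F$ is monotone and satisfies (1.3), and let $0<\varepsilon\le1$. Then $\|x(\varepsilon)\|\le1/\varepsilon$, and the map

$$x\mapsto\max\{0,x-\tfrac\varepsilon4F_\varepsilon(x)\}$$

is a contraction with factor $\sqrt{1-\varepsilon^2/4}$ and fixed point $x(\varepsilon)$. So for monotone $F$, both tasks and the one in Corollary 4.1 need a number of evaluations independent of $n$. For $\varepsilon>1$ and any $F$ satisfying (1.3), the map $x\mapsto\max\{0,-F(x)/\varepsilon\}$ is a contraction with fixed point $x(\varepsilon)$.

## 5. An Upper Bound

We next show that the $P_0$-property does help when $\varepsilon$ is very close to one. Throughout this section $0<\varepsilon\le1$ and

$$\Gamma:=6n\varepsilon^{-n}.$$

The following lemma applies to $P_0$-matrices a standard device for resolvents of contractions; compare [3].

**Lemma 5.1.** *Let $A$ be an $n\times n$ $P_0$-matrix with $\|A\|\le1$. Then $\|(A+\varepsilon I)^{-1}\|\le\Gamma$, and the solution of* LCP($A+\varepsilon I,q$) *is $\Gamma$-Lipschitz in $q$.*

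*Proof.* Put $\sigma:=n/(n+1)$, $B:=\sigma A$ and $r:=\sigma\varepsilon$. The identity

$$\|(I+rB)x\|^2-\|(B+rI)x\|^2=(1-r^2)\big(\|x\|^2-\|Bx\|^2\big)$$

shows that $G:=(B+rI)(I+rB)^{-1}$ has norm at most one. Let $e_j\ge0$ be the sum of the principal minors of $B$ of order $j$, with $e_0=1$. Then

$$\det G=\frac{\sum_je_jr^{n-j}}{\sum_je_jr^j}\ge r^n .$$

All singular values of $G$ are at most one, so $\|G^{-1}\|\le r^{-n}$. Since $G^{-1}=rI+(1-r^2)(B+rI)^{-1}$,

$$\|(A+\varepsilon I)^{-1}\|=\sigma\|(B+rI)^{-1}\|\le\frac{2\sigma}{1-\sigma^2}\,\sigma^{-n}\varepsilon^{-n}\le\Gamma .$$

The same bound holds for principal submatrices. On each linear piece, the solution of the LCP has the form $x_S=-(A_{SS}+\varepsilon I)^{-1}q_S$, with the other components zero. Continuity gives the Lipschitz bound. $\square$

We use a damped version of Josephy's Newton method [10], in the spirit of the path search in [16].

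**Algorithm 5.1.**

Step 0. Set $x^0:=0$, $q^0:=\max\{0,-F(0)\}$ and $l:=0$.

Step 1. If $q^l=0$, stop. Otherwise set $\alpha_l:=\min\{1,(\Gamma^2\|q^l\|)^{-1}\}$.

Step 2. Let $x^{l+1}$ solve the complementarity problem for the affine map
$$x\mapsto F_\varepsilon(x^l)+F_\varepsilon'(x^l)(x-x^l)+(1-\alpha_l)q^l .$$

Step 3. Set
$$q^{l+1}:=(1-\alpha_l)q^l-\big[F(x^{l+1})-F(x^l)-F'(x^l)(x^{l+1}-x^l)\big].$$
Increase $l$ by one and return to Step 1.

**Theorem 5.1.** *Let $F$ be a $C^2$ $P_0$-function satisfying (1.3), and put $l_0:=\lceil2\Gamma^2\rceil$. If Algorithm 5.1 stops, it does so at $x(\varepsilon)$. Every iterate with $l\ge l_0$ satisfies*

$$\|\min\{x^l,F_\varepsilon(x^l)\}\|\le2^{l_0-l},\qquad \|x^l-x(\varepsilon)\|\le4\Gamma\,2^{l_0-l}\,\|x(\varepsilon)\| .$$

*Proof.* By induction, $x^l$ solves NCP($F_\varepsilon+q^l$). Hence the residual at $x^l$ is at most $\|q^l\|$. Also, $x^l$ solves the problem of Step 2 with $\alpha_l$ replaced by zero. Lemma 5.1 and (1.3) give

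$$\|x^{l+1}-x^l\|\le\Gamma\alpha_l\|q^l\|,\qquad \|q^{l+1}\|\le(1-\alpha_l)\|q^l\|+\tfrac12\Gamma^2\alpha_l^2\|q^l\|^2 .$$

A step with $\alpha_l<1$ reduces $\|q^l\|$ by at least $1/(2\Gamma^2)$. As $\|q^0\|\le1$, there are at most $l_0$ such steps, and they come first. Every later step at least halves $\|q^l\|$. Thus $\|q^l\|\le2^{l_0-l}\|q^0\|$ for $l\ge l_0$.

The iterates therefore converge, their limit is $x(\varepsilon)$, and $\|x^l-x(\varepsilon)\|\le2\Gamma\|q^l\|$ for $l\ge l_0$. Finally, $F_\varepsilon(x(\varepsilon))\ge0$ implies

$$\|q^0\|\le\|F_\varepsilon(x(\varepsilon))-F_\varepsilon(0)\|\le2\|x(\varepsilon)\|. \qquad\square$$

Each iteration uses one evaluation. Taking $\varepsilon=\bar\varepsilon$, we see that $O(n^2e^{2\kappa})$ evaluations suffice for Task A. They also suffice for Task B if $\kappa\ge1$. This proves (1.4) and locates the transition.

**Corollary 5.1.** *Let $\bar\varepsilon=\bar\varepsilon_n\in(0,1)$ depend on $n$. Task A can be solved with $\exp((\ln n)^{O(1)})$ evaluations if and only if*

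$$\bar\varepsilon_n\ge1-\frac{(\ln n)^{O(1)}}n .$$

*The same holds for Task B, provided that $\bar\varepsilon_n\le e^{-1/n}$.*

*Proof.* For large $n$ the displayed condition is equivalent to $\kappa\le(\ln n)^{O(1)}$. It is sufficient by Theorem 5.1 and necessary by Theorem 4.1. $\square$

## 6. Linear Complementarity Problems

One evaluation determines an affine map, so Theorem 4.1 says nothing about linear problems. For these, the lifting gives a statement about running time.

**Theorem 6.1.** *Fix a rational $\varepsilon\in(0,1)$. The following problems, with rational data, are polynomial-time equivalent:*

(a) *solve* LCP($M,q$)*, given that $M$ is a $P$-matrix;*

(b) *solve* LCP($A+\varepsilon I,p$)*, given that $A$ is a $P_0$-matrix with $\|A\|\le1$.*

*Proof.* Problem (b) is a special case of (a). For the converse we may assume that $M$ and $q$ are integral. Every minor of the matrix $[\,M+tI\ \ q\,]$ is a polynomial in $t$ with integer coefficients. These coefficients are bounded in absolute value by $2^N$, where $N$ is a fixed polynomial in the input length.

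Put $\nu:=\sum_{i,j}|M_{ij}|$, and take the least $m\ge1$ for which

$$\lambda:=\nu\varepsilon^m\le2^{-N-2}.$$

Then $m$ is polynomially bounded. By Lemma 2.2(i), the $m$-fold lifting of $\Psi(y):=(My+q)/\nu$ defines an instance of (b). By Lemma 2.2(ii), the last block of its solution solves LCP($M+\lambda I,q$). Let $S$ be the support of that block.

For $t\ge0$ define $y(t)$ by $y_S(t):=-(M_{SS}+tI)^{-1}q_S$, with the other components zero. Consider the quantities $y_i(t)$ for $i\in S$ and $(My(t)+q)_i$ for $i\notin S$. By Cramer's rule and the Schur complement formula, each has the form

$$\frac{g(t)}{\det(M_{SS}+tI)},$$

where $\pm g$ is one of the minors above. The denominator is positive for $t\ge0$, and $g(\lambda)\ge0$. If $g(0)$ were negative, then

$$g(\lambda)\le-1+\frac{2^N\lambda}{1-\lambda}<0,$$

a contradiction. So all these quantities are nonnegative at $t=0$. Hence $y(0)$, which is found from one linear system, solves LCP($M,q$). $\square$

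## 7. Conclusions

The existence and convergence theory of regularization extends from monotone maps to $P_0$-functions, but its worst-case efficiency does not. Under (1.3), every fixed $\varepsilon<1$ leaves problems that no algorithm can solve with polynomially many evaluations. Quasi-polynomial complexity begins only within a distance $(\ln n)^{O(1)}/n$ of the value $\varepsilon=1$, at which $F_\varepsilon$ is automatically monotone. Any polynomial bound for a regularization, smoothing or proximal point method on $P_0$ problems must therefore involve further structure or a further condition measure.

We have not settled three questions.

- For fixed $\varepsilon$, the exponents in (1.4) are of order $\sqrt{n/\ln n}$ and $n$. We do not know the true order.
- In our instances for Task B the solution is very large, and Task A measures the error by distance. The lower bound does not cover a constant residual tolerance combined with a bounded solution.
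- Theorem 6.1 is an equivalence only. It does not decide whether the $P$-matrix linear complementarity problem can be solved in polynomial time.
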